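\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cm}{\mathrel{\blacktriangle}}
\newcommand{\pin}{\trianglelefteq}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hi}{\mathbf{H}}
\newcommand{\Or}{\mathbf{O}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\hx}{\mathrm{HXPath_D}}
\newcommand{\Cm}{C^{\blacktriangle}}
\newcommand{\Zm}{Z^{\blacktriangle}}

\title{Four Spare Nominals Suffice for Hybrid XPath with Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The sequent calculus $\G$ and the Hilbert system $\Hi$ for $\hx$ draw on an infinite supply of fresh nominals. We determine how much of this supply is needed. If $\varphi$ is a tautology with $n$ nominals, then $\vdash @_x\varphi$ has a proof in $\G$, with cut, that uses at most $n+4$ nominals, including the label $x$. This bound is optimal for every $n$. It rests on a new finite axiom system that is strongly complete over all data models and whose only rules are modus ponens and necessitation. The situation changes if each node has at most $d$ successors per modality. A finite complete system whose rules have no side conditions and preserve truth in each model then exists for $d=1$, but for no finite $d\ge2$.
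\end{abstract}

\section{Hybrid XPath with Data}

Our notation follows Areces, Cassano, Dutto and Fervari~\cite{ACDF}. There are countably infinite sets of propositions $p$ and nominals $i$, and finite non-empty sets of modalities $\ma$ and comparisons $\mathsf c$.

\begin{definition}
A \emph{path} $\alpha,\beta,\dots$ is a non-empty word of \emph{steps}. A step is a modality $\ma$, a jump $i{:}$, or a test $\varphi?$. The \emph{node expressions} are
\[
\varphi,\psi ::= p\mid i\mid\bot\mid\varphi\to\psi\mid @_i\varphi\mid\tup{\ma}\varphi\mid\tup{\alpha=_{\mathsf c}\beta}\mid\tup{\alpha\neq_{\mathsf c}\beta}.
\]
The other Boolean connectives are defined as usual. We put $\eps:=\top?$, $\tup{i{:}}\varphi:=@_i\varphi$, $\tup{\psi?}\varphi:=\psi\land\varphi$, $\tup{\alpha\beta}\varphi:=\tup\alpha\tup\beta\varphi$, $[\alpha]\varphi:=\lnot\tup\alpha\lnot\varphi$, and $[\alpha=_{\mathsf c}\beta]:=\lnot\tup{\alpha\neq_{\mathsf c}\beta}$. The expressions whose nominals lie in a set $N$ form the language $L_N$.
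\end{definition}

We drop the subscript $\mathsf c$, which is the same throughout any one axiom or rule. The symbol $\cm$ stands for $=$ or $\neq$.

\begin{definition}
A \emph{model} consists of a non-empty set of nodes, binary relations $R_\ma$, equivalence relations $\approx_{\mathsf c}$, an assignment $g$ of nodes to nominals, and a valuation. A \emph{run} of a path follows $R_\ma$ at a step $\ma$, moves to $g(i)$ at a step $i{:}$, and stays at a node satisfying $\varphi$ at a step $\varphi?$. We write $\alpha(s)$ for the set of endpoints of runs of $\alpha$ from $s$. Then $s\Vdash\tup{\alpha=\beta}$ iff $u\approx v$ for some $u\in\alpha(s)$ and $v\in\beta(s)$. The clause for $\neq$ has $\not\approx$ in place of $\approx$, and the other clauses are those of basic hybrid logic. An expression is \emph{true in a model} if it holds at all its nodes. It is a \emph{tautology} if it is true in all models.
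\end{definition}

The complete system $\Hi$ of~\cite{AF,ACDF} has two rules that introduce fresh nominals:
\[
\frac{@_j\varphi}{\varphi}\ \text{(Name)}\qquad\qquad
\frac{@_i\tup\ma j\land\tup{j{:}\alpha\cm\beta}\to\varphi}{\tup{i{:}\ma\alpha\cm\beta}\to\varphi}\ \text{(Paste)}.
\]
In both, $j$ must be absent from the conclusion. We shall be interested in systems without such rules.

\begin{definition}\label{def:orth}
A \emph{schema} is an expression that may contain metavariables for node expressions, paths and nominals. An \emph{orthodox system} for a class of models is a finite set of rules, given by schemas without side conditions, all of whose instances preserve truth in each model of the class. Axioms count as rules without premisses.
\end{definition}

Without comparisons, a complete orthodox system is known. Its \emph{basic axioms} are a finite basis for classical propositional logic together with
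\[
\begin{array}{lll}
[\ma](\varphi\to\psi)\to([\ma]\varphi\to[\ma]\psi) & \tup\ma\varphi\liff\lnot[\ma]\lnot\varphi & \tup\ma@_i\varphi\to@_i\varphi\\
@_i(\varphi\to\psi)\to(@_i\varphi\to@_i\psi) & \lnot@_i\varphi\liff@_i\lnot\varphi & @_j@_i\varphi\liff@_i\varphi\\
i\to(\varphi\liff@_i\varphi) & @_ii.
\end{array}
\]
Its rules are modus ponens (MP) and necessitation (Nec), which infers $[\ma]\varphi$ and $@_i\varphi$ from $\varphi$.

\begin{theorem}[\cite{CMV}]\label{th:basic}
Every comparison-free tautology follows from the basic axioms by (MP) and (Nec).
\end{theorem}

Only the nominals of the tautology are needed. Other nominals can be renamed to one of them, and if there are none, the completeness of the modal logic K applies. By \emph{basic reasoning} we mean the use of substitution instances of these tautologies together with (MP) and (Nec).

\section{Nominals in Sequent Proofs}

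\begin{definition}[\cite{ACDF}]
A \emph{sequent} $\Gamma\vdash\Delta$ consists of two finite sets of expressions, each of which has the form $@_i\varphi$ or is a \emph{bare comparison} $\tup{i{:}\cm j{:}}$. It is \emph{valid} if $\bigwedge\Gamma\to\bigvee\Delta$ is a tautology. The calculus $\G$ has the rules in Fig.~\ref{fig:G}.
\end{definition}

\begin{figure}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Rule & Conclusion & Premisses\\
\midrule
(Ax) & $\varphi\vdash\varphi$ & none; $\varphi$ is $@_ip$, $@_ij$ or $\tup{i{:}=j{:}}$\\
($\bot$) & $@_i\bot\vdash$ & none\\
($\to$L) & $@_i(\varphi\to\psi)\vdash$ & $\vdash@_i\varphi$ and $@_i\psi\vdash$\\
($\to$R) & $\vdash@_i(\varphi\to\psi)$ & $@_i\varphi\vdash@_i\psi$\\
($@$L) & $@_j@_i\varphi\vdash$ & $@_i\varphi\vdash$\\
($@$R) & $\vdash@_j@_i\varphi$ & $\vdash@_i\varphi$\\
($\tup\ma$L) & $@_i\tup\ma\varphi\vdash$ & $@_i\tup\ma j,@_j\varphi\vdash$\quad($j$ fresh)\\
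($\tup\ma$R) & $@_i\tup\ma j\vdash@_i\tup\ma\varphi$ & the conclusion, with $@_j\varphi$ added on the right\\
($\tup\cm$L) & $@_i\tup{\alpha\cm\beta}\vdash$ & $@_i\tup\alpha j,@_i\tup\beta k,\tup{j{:}\cm k{:}}\vdash$\quad($j,k$ fresh, distinct)\\
($\tup\cm$R) & $@_i\tup\alpha j,@_i\tup\beta k\vdash@_i\tup{\alpha\cm\beta}$ & the conclusion, with $\tup{j{:}\cm k{:}}$ added on the right\\
(NEqL) & $\tup{i{:}\neq j{:}}\vdash$ & $\vdash\tup{i{:}=j{:}}$\\
(NEqR) & $\vdash\tup{i{:}\neq j{:}}$ & $\tup{i{:}=j{:}}\vdash$\\
\midrule
Rule & If the antecedent contains & the premiss adds to it\\
\midrule
($@$T), (EqT) & & $@_ii$, respectively $\tup{i{:}=i{:}}$\\
(Nom) & & $@_ij$\quad($j$ fresh)\\
($@5$) & $@_ij,@_ik$ & $@_jk$\\
(Eq5) & $\tup{i{:}=j{:}},\tup{i{:}=k{:}}$ & $\tup{j{:}=k{:}}$\\
(S$_1$) & $@_ij,@_i\varphi$ & $@_j\varphi$\quad($\varphi$ is $p$, $\bot$ or $\tup\ma k$)\\
(S$_2$) & $@_jk,@_i\tup\ma j$ & $@_i\tup\ma k$\\
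(S$_3$) & $@_ij,\tup{i{:}=k{:}}$ & $\tup{j{:}=k{:}}$\\
\bottomrule
\end{tabular}
\caption{The calculus $\G$, which also has weakening and (Cut). Contexts are omitted. Fresh means absent from the conclusion, including its context.}\label{fig:G}
\end{figure}

The calculus is sound and complete~\cite{ACDF}. Its completeness is inherited from $\Hi$, and so ultimately from a Henkin construction with infinitely many new nominals. This suggests a question: \emph{how many nominals does a proof need, beyond those of the expression being proved?}

The answer is four, counting the label (Thms.~\ref{th:four} and~\ref{th:lower}). To obtain it, we first replace (Name) and (Paste) by finitely many axioms (Thm.~\ref{th:complete}). We then derive every instance of these axioms with four spare nominals, however long its paths are. The last section shows that no such replacement exists when branching is bounded by some $d\ge2$ (Thm.~\ref{th:branch}).

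\begin{remark}
In first-order logic the corresponding question has the opposite answer. Hirsch, Hodkinson and Maddux~\cite{HHM} show that no finite number of variables suffices to prove all valid three-variable sentences.
\end{remark}

\begin{remark}
We keep (Cut), and make no use of the cut elimination theorem stated in~\cite{ACDF}. In fact, with the rules as printed there, $\vdash@_i\tup{\eps=\eps}$ has no cut-free proof. Going upwards from it, only expressions $@_jk$ and $\tup{j{:}=k{:}}$ can enter the antecedent, so neither ($\tup\cm$R) nor an axiom ever applies.
\end{remark}

\section{An Orthodox System for $\hx$}

\begin{definition}
Let $\alpha\pin\beta$ abbreviate $[\alpha=\alpha]\land\tup{\alpha=\beta}$. The system $\Or$ consists of the basic axioms, the axioms in Fig.~\ref{fig:O}, (MP) and (Nec). We say that $\varphi$ is \emph{deducible from} $\Psi$ if $\bigwedge\Psi_0\to\varphi$ is a theorem for some finite $\Psi_0\subseteq\Psi$.
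\end{definition}

\begin{figure}[ht]
\centering
\begin{tabular}{ll}
\toprule
(equal) & $\tup{\eps=\eps}$\\
(distinct) & $\lnot\tup{\eps\neq\eps}$\\
(comm) & $\tup{\alpha\cm\beta}\to\tup{\beta\cm\alpha}$\\
(subpath) & $\tup{\alpha\cm\beta}\to\tup\alpha\top$\\
(back) & $\tup{\alpha\,i{:}\beta\cm\gamma}\to\tup{i{:}\beta\cm\gamma}$\\
(dist) & $\tup\alpha\tup{\beta\cm\gamma}\to\tup{\alpha\beta\cm\alpha\gamma}$\\
\midrule
(split) & $\tup{\alpha\beta\cm\gamma}\liff\tup{\alpha\,\varphi?\,\beta\cm\gamma}\lor\tup{\alpha\,(\lnot\varphi)?\,\beta\cm\gamma}$\\
(bridge) & $\tup\alpha i\land\tup{i{:}\beta\cm\gamma}\to\tup{\alpha\beta\cm\gamma}$\\
(jump) & $\tup{\alpha\cm i{:}\beta}\liff\tup\alpha\tup{\eps\cm i{:}\beta}$\\
(pin) & $\tup\alpha\top\land\tup\beta\top\land[\alpha=\beta]\to\alpha\pin\beta$\\
(up) & $\tup{\alpha\,(\beta\pin\gamma)?\,\beta\cm\delta}\to\tup{\alpha\gamma\cm\delta}$\\
(down) & $[\alpha\gamma=\delta]\land\tup{\alpha\,(\tup\gamma\top)?\,\beta\cm\delta}\to\tup\alpha\tup{\beta\cm\gamma}$\\
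\bottomrule
\end{tabular}
\caption{The comparison axioms of $\Or$. In (split), one of $\alpha,\beta$ may be omitted.}\label{fig:O}
\end{figure}

Call the $\approx$-classes \emph{values}. Then $\alpha\pin\beta$ says that $\alpha$ reaches exactly one value, and that $\beta$ reaches it too. In (up), the value reached by $\beta$ is therefore also reached by $\gamma$. In (down), $\gamma$ leads from the intermediate node to the only value that $\delta$ reaches. So both axioms are tautologies. The others are immediate from the semantics. Hence $\Or$ is an orthodox system for the class of all models.

\begin{remark}
The first six axioms are taken from $\Hi$, with minor changes. The axioms (split), (pin), (up) and (down) adapt axioms of Abriola, Descotte, Fervari and Figueira~\cite{ADFF}. They prove weak completeness, by means of normal forms, for downward XPath on data trees with one modality, one comparison and no nominals. Other comparison relations are treated in~\cite{AFG}, also without nominals. The strong completeness proof for the hybrid language in~\cite{AF} depends on (Name) and (Paste). The role of such rules in hybrid logic without data is studied in~\cite{BC,CMV}.
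\end{remark}

\begin{remark}
Simply deleting (Name) and (Paste) from $\Hi$ loses completeness. Take two nodes $s\,R_\ma\,t$, let every nominal name $t$, read $=$ as identity, and read $\neq$ as the empty relation. Every axiom of $\Hi$ in~\cite{ACDF} is true at both nodes, but $\tup\ma\top\to\tup{\ma=\eps}\lor\tup{\ma\neq\eps}$ fails at $s$.
\end{remark}

A path is \emph{global} if it has the form $i{:}\beta$. From now on we use (comm) and basic reasoning without mention.

\begin{lemma}\label{lem:derived}
The following are theorems of $\Or$. In (D1) and (D2) one of $\alpha,\beta$ may be omitted, and $[\alpha]\varphi$ means $\varphi$ if $\alpha$ is omitted. In (D4) and (D5), $\gamma$ is global.
\begin{itemize}
\item[(D1)] $\tup{\alpha\,\varphi?\,\beta\cm\gamma}\to\tup{\alpha\beta\cm\gamma}$.
\item[(D2)] $[\alpha]\varphi\land\tup{\alpha\beta\cm\gamma}\to\tup{\alpha\,\varphi?\,\beta\cm\gamma}$.
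\item[(D3)] $(\alpha\pin\beta)\land\tup{\alpha\cm\gamma}\to\tup{\beta\cm\gamma}$.
\item[(D4)] $[\gamma]\tup{\eps=\gamma}$.
\item[(D5)] $\lnot\tup{\alpha\,\eta?\cm\beta\,\theta?}$, where $\eta$ is $\tup{\eps=\gamma}$ and $\theta$ is $\lnot\tup{\eps\cm\gamma}$.
\end{itemize}
\end{lemma}
\begin{proof}
(D1) is part of (split). For (D2), apply (split) and refute the second disjunct by (subpath). In particular, $\eps$ can be inserted and deleted freely. Whenever we cut a path in two, we may therefore assume that both parts are non-empty.

For (D3), pass to $\tup{\eps\,(\alpha\pin\beta)?\,\alpha\cm\gamma}$ by (D2) and apply (up).

For (D4), let $\theta$ be $\lnot\tup{\eps=\gamma}$. From $\tup\gamma\theta$, the principles (equal), (dist) and (D1) give $\tup{\gamma\,\theta?=\gamma}$. Then (jump) gives $\tup{\gamma\,\theta?}\tup{\eps=\gamma}$, which is contradictory.

For (D5), note that $\eta$ implies $\eps\pin\gamma$ by (distinct). So $\tup{\alpha\,\eta?\cm\beta\,\theta?}$ gives $\tup{\alpha\,\eta?\,\gamma\cm\beta\,\theta?}$ by (D2) and (up), and then $\tup{\gamma\cm\beta\,\theta?}$ by (back). Now (jump) gives the contradictory $\tup{\beta\,\theta?}\tup{\eps\cm\gamma}$.
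\end{proof}

\section{Completeness}\label{sec:complete}

We unravel the canonical model into a forest, and then define the comparisons on it. The labels of the forest force some pairs of nodes to have equal values and others to have different values. We identify the pairs that must be equal, and add further identifications one witness at a time.

Fix a set $N$ of nominals, work within $L_N$, and let $\Sigma$ be a maximal $\Or$-consistent set. Let $W$ consist of the maximal consistent sets that contain the same expressions $@_i\varphi$ as $\Sigma$. Put $\Lambda\to_\ma\Lambda'$ if $\tup\ma\varphi\in\Lambda$ for all $\varphi\in\Lambda'$. Two standard facts follow from the basic axioms~\cite{BRV}. First, $\Sigma^i=\{\varphi\mid@_i\varphi\in\Sigma\}$ is the only member of $W$ that contains $i$. Second, if $\tup\ma\varphi\in\Lambda\in W$, then $\Lambda\to_\ma\Lambda'$ for some $\Lambda'\in W$ containing $\varphi$.

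\begin{definition}\label{def:forest}
Let $\kappa=2^{\aleph_0}$. We define a forest in which each node $s$ has a label $\Sigma_s\in W$. There is one root for each member of the set $\{\Sigma\}\cup\{\Sigma^i\mid i\in N\}$. The root labelled $\Sigma^i$ is $g(i)$, and such roots are called \emph{named}. For each node $s$ and each $\Lambda\in W$ with $\Sigma_s\to_\ma\Lambda$:
\begin{itemize}
\item if $\Lambda$ contains no nominal, $s$ has $\kappa$ new children labelled $\Lambda$, each joined to it by $R_\ma$;
\item if $\Lambda=\Sigma^i$, we put $s\,R_\ma\,g(i)$.
\end{itemize}
\end{definition}

The forest has at most $\kappa$ nodes. The word \emph{ancestor} refers to child edges only, and every node is its own ancestor. Until the proof of Thm.~\ref{th:complete}, a run passes a test $\varphi?$ at $s$ iff $\varphi\in\Sigma_s$. Induction on the length of $\alpha$ gives the following fact, which we use throughout:
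\[
\tup\alpha\varphi\in\Sigma_s\quad\text{iff}\quad\varphi\in\Sigma_u\text{ for some }u\in\alpha(s).
\]

A run is \emph{direct} if it visits no named node, not even at its start. A direct run descends along a branch. If a run of $\alpha$ from $s$ to $u$ is not direct, cut it at a node $g(i)$, say as $\alpha_1\alpha_2$. By (bridge), the global path $\gamma=i{:}\alpha_2$ satisfies
\begin{equation}\label{eq:tail}
u\in\gamma(t)\text{ for every node }t,\qquad\tup{\gamma\cm\delta}\to\tup{\alpha\cm\delta}\in\Sigma_s\text{ for all }\delta\text{ and }{\cm}.
\end{equation}

Each comparison symbol is treated separately, so fix one.

\begin{definition}
$\Cm(u,v)$ holds if $\tup{\alpha\cm\beta}\in\Sigma_s$ for all $s,\alpha,\beta$ such that $u\in\alpha(s)$ and $v\in\beta(s)$. We write $u\equiv v$ if $C^{\neq}(u,v)$ fails.
\end{definition}

These relations are symmetric. Intuitively, $C^=(u,v)$ says that $u$ and $v$ may share a value, and $u\equiv v$ says that they must.

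\begin{lemma}\label{lem:local}
$\Cm(u,v)$ holds iff both of the following hold.
\begin{itemize}
\item[(i)] For every global $\gamma$, if $\tup{\eps=\gamma}$ is in one of $\Sigma_u,\Sigma_v$, then $\tup{\eps\cm\gamma}$ is in the other.
\item[(ii)] If $u$ and $v$ have an unnamed common ancestor, and $m$ is the lowest one, then $\tup{\rho\cm\sigma}\in\Sigma_m$ whenever $\rho$ and $\sigma$ have direct runs from $m$ to $u$ and $v$, respectively.
\end{itemize}
In particular, $C^=$ is reflexive.
\end{lemma}
\begin{proof}
Assume $\Cm(u,v)$. Then (ii) is immediate. Every node is reached by some path from the root labelled $\Sigma$, so a failure of (i) would contradict (D5) at that root.

Conversely, assume (i) and (ii), and take runs of $\alpha$ and $\beta$ from $s$ to $u$ and $v$. Suppose that one of them, say the first, is not direct, and take $\gamma$ as in~\eqref{eq:tail}. By (D4), $\tup{\eps=\gamma}\in\Sigma_u$, so $\tup{\eps\cm\gamma}\in\Sigma_v$. By (jump), $\tup{\beta\cm\gamma}\in\Sigma_s$, and \eqref{eq:tail} gives $\tup{\alpha\cm\beta}\in\Sigma_s$.

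If both runs are direct, cut them at $m$ as $\alpha_1\alpha_2$ and $\beta_1\beta_2$. The paths $\alpha_1$ and $\beta_1$ have the same modal steps. Merging their tests gives a path $\pi$ with $m\in\pi(s)$. By (ii), $\tup\pi\tup{\alpha_2\cm\beta_2}\in\Sigma_s$. Now apply (dist) and (D1).

For $C^=(u,u)$, condition (i) is trivial. In (ii), both paths consist of tests from $\Sigma_u$, so (equal), (D2) and (D1) suffice.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $u\equiv v$ and $\Cm(v,w)$, then $\Cm(u,w)$. Consequently, $\equiv$ is an equivalence relation contained in $C^=$.
\end{lemma}
\begin{proof}
There are $t,\eta,\delta$ with $u\in\eta(t)$, $v\in\delta(t)$ and $[\eta=\delta]\in\Sigma_t$. By (pin), $\Sigma_t$ contains $\eta\pin\delta$ and $\delta\pin\eta$. Let $u\in\alpha(s)$ and $w\in\beta(s)$. We must show $\tup{\alpha\cm\beta}\in\Sigma_s$. It is enough to find a path $\gamma$ with
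\begin{equation}\label{eq:goal}
u\in\gamma(s),\qquad[\gamma=\gamma]\in\Sigma_s,\qquad\tup{\gamma\cm\beta}\in\Sigma_s,
\end{equation}
since then $\gamma\pin\alpha\in\Sigma_s$ by reflexivity of $C^=$, and (D3) applies.

Fix runs of $\eta$ from $t$ to $u$ and of $\alpha$ from $s$ to $u$. An unnamed node can be entered only from its parent, so the following cases are exhaustive.
\begin{description}
\item[The run of $\eta$ is not direct.] Take $\gamma$ as in~\eqref{eq:tail} for this run. Then $[\gamma=\delta]\in\Sigma_t$, so $[\gamma=\gamma]\in\Sigma_t$ by (pin). By (jump), $\tup{\gamma\neq\gamma}$ is equivalent to an expression $@_i\varphi$. Hence $[\gamma=\gamma]\in\Sigma_s$ too. From $[\delta=\gamma]\in\Sigma_t$ we get $[\eps=\gamma]\in\Sigma_v$ by (jump), and so $\tup{\eps=\gamma}\in\Sigma_v$ by (pin). Lemma~\ref{lem:local}(i) gives $\tup{\eps\cm\gamma}\in\Sigma_w$. Another use of (jump) completes~\eqref{eq:goal}.

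\item[The run of $\eta$ visits $s$.] Cut it there as $\eta_1\gamma$. Since $[\eta=\eta]\in\Sigma_t$, (dist) gives $[\gamma=\gamma]\in\Sigma_s$. Suppose that $\theta:=\lnot\tup{\beta\cm\gamma}$ is in $\Sigma_s$. Then $\Cm(w,v)$ gives $\tup{\eta_1\,\theta?\,(\tup\gamma\top)?\,\beta\cm\delta}\in\Sigma_t$. Also $[\eta_1\,\theta?\,\gamma=\delta]\in\Sigma_t$ by (D1). By (down), $\Sigma_t$ contains the contradictory $\tup{\eta_1\,\theta?}\tup{\beta\cm\gamma}$. So \eqref{eq:goal} holds.

\item[The run of $\alpha$ visits $t$.] Cut it there as $\alpha_1\alpha_2$. Reflexivity of $C^=$ gives $\tup{\eta=\alpha_2}\in\Sigma_t$. By (D3), $\tup{\delta=\alpha_2}\in\Sigma_t$, so $\delta\pin\alpha_2\in\Sigma_t$. Thus $\alpha_1\,(\delta\pin\alpha_2)?\,\delta$ leads from $s$ to $v$. Now $\Cm(v,w)$ and (up) give $\tup{\alpha\cm\beta}\in\Sigma_s$.
\end{description}

Finally, $\equiv$ is reflexive by (distinct). The statement just proved gives transitivity when $\cm$ is $\neq$, and the inclusion in $C^=$ when $\cm$ is $=$ and $w=v$.
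\end{proof}

We now look for witnesses of the comparisons that occur in labels.

\begin{definition}
A \emph{trace} of $\alpha$ at $s$ is the sequence $\Lambda_0,\dots,\Lambda_n$ of labels along a run of $\alpha$ from $s$. A \emph{refinement} of the trace is a path obtained from $\alpha$ by inserting, at each position $k$, finitely many tests from $\Lambda_k$. Two traces at $s$ are \emph{$\cm$-matched} if $\tup{\alpha'\cm\beta'}\in\Sigma_s$ for all refinements $\alpha'$ of the first and $\beta'$ of the second. A run \emph{avoids} a set $S$ if no unnamed node that it enters by a modal step is an ancestor of a member of $S$.
\end{definition}

If $|S|<\kappa$, every trace belongs to a run that avoids $S$, since there are $\kappa$ choices for each child. Moreover, an unnamed ancestor of the endpoint of a run is entered by a modal step of that run, unless the run is direct and the node is an ancestor of its start. Hence:
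\begin{itemize}
\item[($\dagger$)] If a run from $s$ to $v$ avoids $\{w\}$, and $m$ is an unnamed common ancestor of $v$ and $w$, then the run is direct and $m$ is an ancestor of $s$.
\end{itemize}

\begin{lemma}\label{lem:witness}
\begin{itemize}
\item[(a)] If $\tup{\alpha\cm\beta}\in\Sigma_s$, then $\alpha$ and $\beta$ have $\cm$-matched traces at $s$.
\item[(b)] Suppose that runs from $s$ to $u$ and to $v$ have $\cm$-matched traces, that the first avoids $\{s\}$, and that the second avoids $\{u\}$. Then $\Cm(u,v)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Enumerate the pairs consisting of an expression $\varphi$ and an original position of $\alpha$ or $\beta$. For each pair in turn, use (split) to insert $\varphi?$ or $(\lnot\varphi)?$ at that position while keeping the comparison in $\Sigma_s$. Each position thus receives a set of expressions that decides every $\varphi$. By (D1) and (D2), tests at one position can be deleted, repeated and reordered. So every finite insertion from these sets leaves the comparison in $\Sigma_s$.

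Let $\Lambda_0,\dots,\Lambda_n$ be the sets for $\alpha$. By (subpath), any finite parts of them are contained in the labels along some run of $\alpha$ from $s$. It follows that each $\Lambda_k$ is in $W$ and that $\Lambda_0=\Sigma_s$. It also follows that $\Lambda_{k-1}\to_\ma\Lambda_k$, or $\Lambda_k=\Sigma^i$, or $\varphi\in\Lambda_{k-1}=\Lambda_k$, according as step $k$ is $\ma$, $i{:}$ or $\varphi?$. Indeed, a failure of any of these conditions would be witnessed by finitely many expressions. So the sequence is a trace. The same argument applies to $\beta$.

(b) We apply Lemma~\ref{lem:local}. Appending tests from $\Sigma_u$ and $\Sigma_v$ gives refinements, so (i) follows from (D5). Let $m$ be as in (ii). By ($\dagger$), the second run is direct and $m$ is an ancestor of $s$. By ($\dagger$) again, the first run is direct. So $s$ is a common ancestor of $u$ and $v$, and $m=s$. The paths $\rho$ and $\sigma$ in (ii) then arise from refinements by deleting tests, and (D1) applies.
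\end{proof}

\begin{lemma}\label{lem:data}
There is an equivalence relation $\approx$ on the forest such that ${\equiv}\subseteq{\approx}\subseteq C^=$ and every $\tup{\alpha\cm\beta}\in\Sigma_s$ has witnesses. That is, there are $u\in\alpha(s)$ and $v\in\beta(s)$ with $u\approx v$ if $\cm$ is $=$, and with $u\not\approx v$ if $\cm$ is $\neq$.
\end{lemma}
\begin{proof}
List the requirements $\tup{\alpha\cm\beta}\in\Sigma_s$ in a sequence of length at most $\kappa$. We define $\approx$ on a growing set $S$ of nodes, keeping both inclusions true on $S$. Each stage adds at most two nodes, so $|S|<\kappa$ at every stage. We never change the relation between old nodes, and we take unions at limits.

To \emph{insert} a node $u$, put it in the class of some $w\in S$ with $u\equiv w$ if there is one, and otherwise give it a new class. By Lemma~\ref{lem:transfer}, this preserves both inclusions.

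Call a trace at $s$ \emph{rigid} if $[\alpha'=\alpha']\in\Sigma_s$ for some refinement $\alpha'$. A trace that is not rigid is $\neq$-matched with itself, by (D1), since the tests of two refinements can be merged. For such a trace, choose $\kappa$ runs in succession, each avoiding $S\cup\{s\}$ and all earlier endpoints. By Lemma~\ref{lem:witness}(b), their endpoints lie in distinct $\equiv$-classes. So one of these runs ends in a node that is $\equiv$-related to no member of $S$. Call such a run \emph{free}.

Consider the next requirement, and take matched traces by Lemma~\ref{lem:witness}(a).
\begin{description}
\item[Both traces are rigid.] Let $\alpha'$ and $\beta'$ be refinements showing this. Take any runs with these traces, and insert their endpoints $u,v$. If $\Sigma_s$ contained both $\tup{\alpha'=\beta'}$ and $\tup{\alpha'\neq\beta'}$, then by (D3) it would contain $\tup{\beta'\neq\beta'}$. So it contains only $\tup{\alpha'\cm\beta'}$. If $\cm$ is $=$, then $u\equiv v$. Otherwise $C^=(u,v)$ fails. In both cases the requirement is met.

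\item[One trace, say that of $\beta$, is not rigid.] For $\alpha$, take a run with the chosen trace that avoids $\{s\}$, and that is free if the trace is not rigid. Insert its endpoint $u$. For $\beta$, take a run that is free with respect to the enlarged $S$, and let $v$ be its endpoint. Lemma~\ref{lem:witness}(b) gives $\Cm(u,v)$. If $\cm$ is $\neq$, give $v$ a new class. If $\cm$ is $=$, put $v$ in the class of $u$.

In the last case we must check $C^=(v,w)$ for every old $w\approx u$. If the trace of $\alpha$ is not rigid, the only such $w$ is $u$. Otherwise let $\alpha'$ be a refinement showing rigidity. We know $C^=(u,v)$ and $C^=(u,w)$. Hence the labels of $u,v,w$ contain the same expressions $\tup{\eps=\gamma}$ with $\gamma$ global, and Lemma~\ref{lem:local}(i) holds for $v,w$.

Let $m,\rho,\sigma$ be as in Lemma~\ref{lem:local}(ii) for $v,w$. By ($\dagger$), the run of $\rho$ visits $s$. Cut it there as $\rho_1\rho_2$. From $C^=(u,v)$ we get $\alpha'\pin\rho_2\in\Sigma_s$. Then $C^=(u,w)$ gives
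\[
\tup{\rho_1\,(\alpha'\pin\rho_2)?\,\alpha'=\sigma}\in\Sigma_m,
\]
and (up) gives $\tup{\rho=\sigma}\in\Sigma_m$.
\end{description}
Every node $s$ eventually enters $S$, because $\tup{\eps=\eps}\in\Sigma_s$.
\end{proof}

\begin{theorem}[Strong Completeness]\label{th:complete}
Let $\Psi\cup\{\varphi\}\subseteq L_N$. Then $\varphi$ holds at every node of every model at which $\Psi$ holds iff $\varphi$ is deducible from $\Psi$ in $\Or$ using only expressions of $L_N$.
\end{theorem}
\begin{proof}
Soundness was observed above. If $\varphi$ is not deducible, extend $\Psi\cup\{\lnot\varphi\}$ to a maximal consistent set $\Sigma$ and build the forest. Interpret each comparison by Lemma~\ref{lem:data}, let $p$ hold at $s$ iff $p\in\Sigma_s$, and interpret nominals outside $N$ arbitrarily.

We show by induction that $s\Vdash\psi$ iff $\psi\in\Sigma_s$, for $\psi\in L_N$. Only comparisons need comment. By the inductive hypothesis for their tests, the two readings of $\alpha(s)$ agree. A comparison in $\Sigma_s$ is true because it has witnesses. A true comparison is in $\Sigma_s$ because $u\approx v$ implies $C^=(u,v)$, and $u\not\approx v$ implies $C^{\neq}(u,v)$. So the root labelled $\Sigma$ satisfies $\Psi$ and refutes $\varphi$.
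\end{proof}

\section{Derived Rules with Four Spare Nominals}

Fix a finite set $N$ of nominals and four \emph{spare} nominals $x,y,z,z'$ outside it. In this section, \emph{provable} means provable in $\G$ with no other nominals. Provability is preserved by permutations of the spare nominals. Through (Cut) and weakening, a provable sequent can be used in any context, even one that mentions the fresh nominals of its proof.

The plan is to let $x$ and $y$ alternate as labels along a path, while $z$ and $z'$ store two data values.

\begin{definition}
Let $E_k$ be $\tup{\eps=k{:}}$. An expression is \emph{plain} if it is built by $\to$, $\tup\ma$ and $@$ from members of $L_N$, spare nominals $k$, and expressions $E_k$ (for any comparison symbol).
\end{definition}

\begin{lemma}\label{lem:identity}
Let $k$ and $l$ be spare or in $N$.
\begin{itemize}
\item[(a)] $@_kE_l$ and $\tup{k{:}=l{:}}$ are provable from each other, and so are $@_k\lnot E_l$ and $\tup{k{:}\neq l{:}}$.
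\item[(b)] Let $\varphi$ be plain, with at most two spare nominals. Then $@_k\varphi\vdash@_k\varphi$ is provable. So is $@_kl,@_k\varphi\vdash@_l\varphi$, if this sequent has at most three spare nominals.
\end{itemize}
\end{lemma}
\begin{proof}
In an antecedent, the expressions $@_ij$ and $\tup{i{:}=j{:}}$ can be reversed, by ($@$T) and ($@5$) or by (EqT) and (Eq5).

(a) Two spare nominals $j,j'$ differ from $k$ and $l$. Applying ($\tup\cm$L) to $@_kE_l$ and decomposing gives $@_kj$, $@_lj'$ and $\tup{j{:}=j'{:}}$. Reversals and two uses of (S$_3$) give $\tup{k{:}=l{:}}$. Conversely, cut in the provable expressions $@_k(\top\land k)$ and $@_k@_ll$, and apply ($\tup\cm$R). The second claim follows by (NEqL) and (NEqR).

(b) The first sequent follows from the second with $l=k$, by ($@$T). We prove the second by induction on the number of comparison operators in $\varphi$, and then on its length.

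\emph{Base Case.} For $p$, $\bot$ and nominals, use (S$_1$), ($\bot$) and ($@5$). For $E_j$, use (a) and (S$_3$).

\emph{Inductive Step.}
\begin{itemize}
\item For an implication, apply ($\to$R) and ($\to$L). Use the hypothesis in both branches, after reversing $@_kl$ in one.
\item For $@_j\psi$, the rules ($@$L) and ($@$R) leave $@_j\psi\vdash@_j\psi$.
\item For $\tup\ma\psi$, some spare $j$ is unused. Apply ($\tup\ma$L) with $j$, then (S$_1$) to $\tup\ma j$, then ($\tup\ma$R). Weakening leaves $@_j\psi\vdash@_j\psi$.
\item For $\tup{\alpha\cm\beta}\in L_N$, two spare nominals $j,j'$ are unused. Apply ($\tup\cm$L) with them. Separate uses of the hypothesis give $@_l\tup\alpha j$ and $@_l\tup\beta j'$. Then ($\tup\cm$R) leaves $\tup{j{:}\cm j'{:}}$ on both sides. Close by (Ax), using (NEqL) and (NEqR) if necessary.\qedhere
\end{itemize}
\end{proof}

Let $T$ be the set of plain $\varphi$ that contain neither $x$ nor $y$, and for which $\vdash@_x\varphi$ is provable. For plain $\varphi,\psi$ without $x$ and $y$, Lemma~\ref{lem:identity}(b) and (Cut) show that $\varphi\to\psi\in T$ iff $@_x\varphi\vdash@_x\psi$ is provable.

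\begin{lemma}\label{lem:T}
$T$ is closed under basic reasoning with plain expressions that contain neither $x$ nor $y$.
\end{lemma}
\begin{proof}
By Thm.~\ref{th:basic}, it suffices to check the basic axioms and the two rules. Each of the axioms that display $\ma$ needs at most one use of ($\tup\ma$L) per branch, and we take $y$ as its fresh nominal. Apart from this, the rules for $\to$, $\bot$ and $@$, together with ($\tup\ma$R) and weakening, reduce each axiom to instances of Lemma~\ref{lem:identity}(b).

Closure under (MP) is a use of (Cut). For (Nec), let $\varphi\in T$. Exchanging $x$ and $y$ gives $\vdash@_y\varphi$, so ($\tup\ma$L) with $y$ gives $[\ma]\varphi\in T$. For $@_k\varphi$, apply ($@$R), add $@_kx$ by (Nom), reverse it, and use Lemma~\ref{lem:identity}(b).
\end{proof}

The expression $\tup\alpha l\land@_l\psi\to\tup\alpha\psi$ follows by basic reasoning. After permuting the spare nominals, we obtain the provability of
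\begin{equation}\label{eq:fold}
@_k\tup\alpha l,\ @_l\psi\ \vdash\ @_k\tup\alpha\psi.
\end{equation}
Here $\alpha\in L_N$, the nominals $k,l$ are distinct and spare, and $\psi$ is plain, omits $k$, and has at most one spare nominal besides $l$. This allows us to forget the intermediate nodes of a run.

\begin{lemma}\label{lem:name}
Let $\alpha\in L_N$, let $\varphi$ be plain with no spare nominal other than $z$, and let $\Gamma,\Delta$ omit $y$ and $z'$. Let $l\in\{y,z'\}$. If $@_x\tup\alpha l,@_l\varphi,\Gamma\vdash\Delta$ is provable, then so is $@_x\tup\alpha\varphi,\Gamma\vdash\Delta$.
\end{lemma}
\begin{proof}
We use induction on the length of $\alpha$. Let $l'$ be the other member of $\{y,z'\}$.

\emph{Base Case.} We show slightly more. Let $\sigma$ be a step and $k\in\{x,l'\}$. Going upwards from any sequent without $l$, we may replace $@_k\tup\sigma\varphi$ in the antecedent by $@_k\tup\sigma l,@_l\varphi$. For $\sigma=\ma$ this is ($\tup\ma$L). For $\sigma=\psi?$ add $@_kl$ by (Nom), and for $\sigma=j{:}$ add $@_jl$. In both cases the two required expressions follow by Lemma~\ref{lem:identity}(b), and can be cut in.

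\emph{Inductive Step.} Let $\alpha=\beta\sigma$. By~\eqref{eq:fold}, the expressions $@_x\tup\beta l'$ and $@_{l'}\tup\sigma l$ yield $@_x\tup\alpha l$. A cut with the given sequent proves
\[
@_x\tup\beta l',\ @_{l'}\tup\sigma l,\ @_l\varphi,\ \Gamma\vdash\Delta.
\]
The base case turns this into $@_x\tup\beta l',@_{l'}\tup\sigma\varphi,\Gamma\vdash\Delta$. Apply the hypothesis to $\beta$, $\tup\sigma\varphi$ and $l'$.
\end{proof}

Write $Z$ for $E_z$ and $Z'$ for $E_{z'}$. Let $Z^=$ be $Z$, and let $Z^{\neq}$ be $\lnot Z$. The next lemma lets us treat $\tup{\alpha\cm\beta}$ as saying that $\tup\alpha\Zm\land\tup\beta Z$ holds for some value of $z$.

\begin{lemma}\label{lem:rules}
Let $\alpha,\beta,\pi\in L_N$. The following statements hold, also with $z$ and $z'$ exchanged.
\begin{itemize}
\item[(Q)] $\tup\alpha(Z\land Z')\to[\beta](Z\liff Z')\in T$.
\item[(I)] $\tup\alpha\Zm\land\tup\beta Z\to\tup{\alpha\cm\beta}\in T$.
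\item[(V)] If $\tup\alpha(\varphi\land Z')\to\chi\in T$ and $\varphi,\chi$ omit $z'$, then $\tup\alpha\varphi\to\chi\in T$.
\item[(E)] If $\tup\alpha\Zm\land\tup\beta Z\to\chi\in T$ and $\chi$ omits $z$, then $\tup{\alpha\cm\beta}\to\chi\in T$.
\item[(E$'$)] If $\tup\pi(\tup\alpha\Zm\land\tup\beta Z)\to\chi\in T$ and $\chi\in L_N$, then $\tup\pi\tup{\alpha\cm\beta}\to\chi\in T$.
\end{itemize}
\end{lemma}
\begin{proof}
We describe the derivations from the bottom up.
\begin{description}
\item[(Q)] By Lemma~\ref{lem:identity}(a), (EqT) and (Eq5), the set $T$ contains $Z\land Z'\to@_{z'}Z$ and $@_{z'}Z\to(Z\liff Z')$. Basic reasoning gives $@_{z'}Z\to[\beta](Z\liff Z')$, and then (Q).

\item[(I)] First, $\tup\alpha\Zm\land\tup\beta z\to\tup{\alpha\cm\beta}\in T$. Indeed, Lemma~\ref{lem:name} supplies $@_x\tup\alpha y$ and $@_y\Zm$. The latter gives $\tup{y{:}\cm z{:}}$, and ($\tup\cm$R) applies.

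Now assume $@_x\tup\alpha\Zm$ and $@_x\tup\beta Z$. Lemma~\ref{lem:name} supplies $@_x\tup\beta z'$ and $@_{z'}Z$. As in (Q), we get $@_x[\alpha](Z\liff Z')$, and hence $@_x\tup\alpha(Z')^{\blacktriangle}$. Conclude by the first claim with $z'$ in place of $z$.

\item[(V)] Lemma~\ref{lem:name} supplies $@_x\tup\alpha z'$ and $@_{z'}\varphi$. By (EqT) we have $@_{z'}Z'$. Then \eqref{eq:fold} gives $@_x\tup\alpha(\varphi\land Z')$, and so $@_x\chi$.

\item[(E)] Apply ($\tup\cm$L) with $y,z$. This gives $@_x\tup\alpha y$, $@_x\tup\beta z$ and $\tup{y{:}\cm z{:}}$. We obtain $@_y\Zm$ and $@_zZ$. Two uses of~\eqref{eq:fold} give $@_x(\tup\alpha\Zm\land\tup\beta Z)$, and so $@_x\chi$.

\item[(E$'$)] Lemma~\ref{lem:name} supplies $@_x\tup\pi z'$ and $@_{z'}\tup{\alpha\cm\beta}$. Both $y$ and $z$ are still unused, so the argument for (E) gives $@_{z'}(\tup\alpha\Zm\land\tup\beta Z)$. Conclude by~\eqref{eq:fold}.\qedhere
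\end{description}
\end{proof}

\begin{lemma}\label{lem:axioms}
Every instance in $L_N$ of an axiom in Fig.~\ref{fig:O} belongs to $T$.
\end{lemma}
\begin{proof}
We argue inside $T$, using Lemmas~\ref{lem:T} and~\ref{lem:rules}.
\begin{itemize}
\item (distinct), (subpath), (back), (dist), (split), (bridge), (jump), and (comm) for $=$. Treat each implication separately. Use (E) or (E$'$) to replace the assumed comparison $\tup{\rho\cm\sigma}$ by $\tup\rho\Zm\land\tup\sigma Z$. Make the same replacement in the comparisons to be concluded, as (I) permits. What remains is an instance of a comparison-free tautology.

\item (equal). By (V) we may assume $\tup\eps Z$. Apply (I).

\item (comm) for $\neq$. By (E) and (V), assume $\tup\alpha(\lnot Z\land Z')$ and $\tup\beta Z$. By (Q), $\tup\beta(Z\land Z')$ is false. Hence $\tup\beta\lnot Z'$ holds, and (I) gives $\tup{\beta\neq\alpha}$.

\item (pin). By (V), assume $\tup\beta Z$. From $[\alpha=\beta]$ and (I) we get $[\alpha]Z$. Hence $\tup\alpha Z$, and so $\tup{\alpha=\beta}$. If $\tup{\alpha\neq\alpha}$ held, (E) would allow us to assume $\tup\alpha\lnot Z'\land\tup\alpha Z'$. With $[\alpha]Z$, this contradicts (Q).

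\item (up). By (E), basic reasoning and (I), it suffices to show that $(\beta\pin\gamma)\land\tup\beta\Zm\to\tup\gamma\Zm$ is in $T$. Apply (E) with $z'$ to $\tup{\beta=\gamma}$, so that we may assume $\tup\beta Z'\land\tup\gamma Z'$. From $[\beta=\beta]$ and (I) we get $[\beta]Z'$. Hence $\tup\beta(Z'\land\Zm)$. By (Q), $\tup\gamma(Z'\land\lnot\Zm)$ is false, so $\tup\gamma\Zm$ holds.

\item (down). By (E), assume $\tup\alpha(\tup\gamma\top\land\tup\beta\Zm)$ and $\tup\delta Z$. From $[\alpha\gamma=\delta]$ and (I) we get $[\alpha\gamma]Z$. Hence $\tup\alpha(\tup\beta\Zm\land\tup\gamma Z)$, and (I) gives $\tup\alpha\tup{\beta\cm\gamma}$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Four Spare Nominals]\label{th:four}
Let $\varphi$ be a tautology with $n$ nominals, and let $x$ be a further nominal. Then $\vdash@_x\varphi$ has a proof in $\G$, with (Cut), in which at most $n+4$ nominals occur. Every valid sequent has such a proof with at most four nominals besides its own.
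\end{theorem}
\begin{proof}
Let $N$ be the set of nominals of $\varphi$. By Thm.~\ref{th:complete}, $\varphi$ has a deduction in $\Or$ within $L_N$. By Lemmas~\ref{lem:T} and~\ref{lem:axioms}, all its lines belong to $T$.

For a valid sequent $\Gamma\vdash\Delta$, let $N$ be its set of nominals. By Lemma~\ref{lem:identity}(a), we may assume that it has no bare comparisons. We have just shown that $\bigwedge\Gamma\to\bigvee\Delta\in T$. The propositional rules, ($@$L), ($@$R), Lemma~\ref{lem:identity}(b) and (Cut) recover $\Gamma\vdash\Delta$.
\end{proof}

\section{Optimality}

For $n\ge0$, consider the following instance of (dist), which is also an axiom of $\Hi$:
\[
\varphi_n:=\tup\ma\tup{\beta_n\neq\beta_n}\to\tup{\ma\beta_n\neq\ma\beta_n},\qquad
\beta_n:=\ma\,(\tup\ma i_1\land\dots\land\tup\ma i_n)?.
\]
Its obvious proof names a node, a successor and two endpoints at once. We show that no choice of cuts avoids this. The tool is a non-standard semantics that validates all proofs with fewer nominals.

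Take nodes $r$ and $m$, a node $u_f$ for each $f\colon\{0,\dots,n\}\to\{0,1\}$, and nodes $e_k^0,e_k^1$ for $1\le k\le n$. The $\ma$-edges are
\[
r\to m,\qquad m\to u_f,\qquad u_f\to e_k^{f(k)}\quad(1\le k\le n).
\]
There are no other edges, and all propositions are false. Let $u,u'$ be the two nodes $u_f$ with $f(1)=\dots=f(n)=1$. In the structure $\M'$ every comparison is the identity. The structure $\M$ differs only in that $u\approx u'$. The \emph{$k$-th flip} changes $f(k)$ and, if $k\ge1$, exchanges $e_k^0$ and $e_k^1$. It is an automorphism of $\M'$. Put $K=\{m,e_1^1,\dots,e_n^1\}$.

\begin{definition}
Given an assignment $g$, the expression $\tup{\alpha\neq\beta}$ is \emph{special} at $s$ if every member of $K$ is either $s$ or named by a nominal occurring in $\alpha$ or $\beta$. The relation $\Vdash^*$ is defined by the same recursion as satisfaction in $\M$, except that a special inequality holds iff there are distinct nodes $v\in\alpha(s)$ and $w\in\beta(s)$. Bare comparisons in sequents keep their meaning in $\M$.
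\end{definition}

\begin{lemma}\label{lem:agree}
Suppose that $g$ maps all nominals of $\varphi$ into $K$, and that $s\neq r$. Then $s\Vdash^*\varphi$ iff $\varphi$ holds at $s$ in $\M'$ under $g$.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. No run from $s$ reaches $r$, and only a comparison of paths $\alpha,\beta$ needs attention. By the hypothesis, $\alpha(s)$ and $\beta(s)$ are the same under both readings. So the readings agree on special inequalities.

Suppose that $v\in\{u,u'\}$ differs from $s$ and lies in $\alpha(s)$. The last step other than a test in a run to $v$ is a modal step from $m$. Hence $m$ is $s$ or is named in $\alpha$. Also, every flip that fixes the nodes named in $\alpha$ preserves the final tests, so it maps $v$ into $\alpha(s)$. The same holds for $\beta$.

The readings of $\tup{\alpha=\beta}$ can differ only if $\alpha(s)$ and $\beta(s)$ are disjoint, and one contains $u$ while the other contains $u'$. One of $u,u'$ differs from $s$, so the $0$-th flip rules this out.

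The readings of a non-special $\tup{\alpha\neq\beta}$ can differ only if $\alpha(s)\cup\beta(s)=\{u,u'\}$. In that case $m$ is $s$ or is named in the comparison. As the comparison is not special, some $e_k^1$ is not named in it. The $k$-th flip then gives a third endpoint, a contradiction.
\end{proof}

\begin{theorem}[Optimality]\label{th:lower}
Let $n\ge0$ and $x\notin\{i_1,\dots,i_n\}$. Every proof of $\vdash@_x\varphi_n$ in $\G$ contains a sequent with at least $n+4$ nominals.
\end{theorem}
\begin{proof}
Suppose that all sequents of some proof have at most $n+3$ nominals. We show by induction that each of them holds in the sense of $\Vdash^*$ under every assignment.

The truth of an expression under $\Vdash^*$ depends only on the values of its own nominals, and $@_i\tup\alpha j$ still means $g(j)\in\alpha(g(i))$. Also, $v\not\approx w$ implies $v\neq w$, so ($\tup\cm$R) remains sound. The usual soundness arguments therefore cover every case but one. This is ($\tup\cm$L) under an assignment $g$ for which the principal comparison is special at the value of its label.

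The premiss of that rule contains all nominals of the conclusion and two more. So the conclusion has at most $n+1$ nominals. Their values cover $K$, which has $n+1$ members, so all these values lie in $K$. The conclusion is provable, and hence true in $\M'$. By Lemma~\ref{lem:agree}, and since $\M$ and $\M'$ agree on $K$, it holds under $\Vdash^*$. This completes the induction.

Now let $g(x)=r$ and $g(i_k)=e_k^1$. Then $\beta_n(m)=\{u,u'\}$. The inequality $\tup{\beta_n\neq\beta_n}$ is special at $m$, and holds there. The inequality $\tup{\ma\beta_n\neq\ma\beta_n}$ is not special at $r$, and fails there. So the end-sequent fails under $\Vdash^*$, a contradiction.
\end{proof}

\section{Bounded Branching}

\begin{definition}
For $d\ge1$, let $\mathcal B_d$ be the class of models in which each node has at most $d$ successors under each $R_\ma$.
\end{definition}

This class is defined by the axioms $\bigwedge_{k=0}^{d}\tup\ma i_k\to\bigvee_{k<l}@_{i_k}i_l$. They contain no propositions, so in the presence of (Name) and (Paste) they give a complete system~\cite{AF}. The class is also defined by Sahlqvist axioms, so its comparison-free logic has a complete orthodox system~\cite{CMV}. With comparisons, this fails as soon as $d\ge2$. Our argument uses graph colouring, a familiar source of non-finite axiomatizability; see, e.g.,~\cite{HV}.

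\begin{theorem}\label{th:branch}
Let $d\ge1$ be finite. There is an orthodox system for $\mathcal B_d$, in the sense of Def.~\ref{def:orth}, that proves every expression true in all models of $\mathcal B_d$ iff $d=1$. For $d\ge2$, every orthodox system misses such an expression that contains neither nominals nor $\neq$.
\end{theorem}
\begin{proof}
\textbf{Case $d=1$.} Add to $\Or$ the axioms $\tup\ma\varphi\to[\ma]\varphi$ and $[\alpha=\alpha]$, which are true in $\mathcal B_1$. In Def.~\ref{def:forest}, take one child in place of $\kappa$ children. Each member of $W$ now has at most one $\to_\ma$-successor, so the forest has the required branching. Lemmas~\ref{lem:local} and~\ref{lem:transfer} do not depend on the number of children. Take $\equiv$ as $\approx$.

If $\tup{\alpha\cm\beta}\in\Sigma_s$, then both paths have endpoints, by (subpath). As in the rigid case of Lemma~\ref{lem:data}, the opposite comparison is not in $\Sigma_s$, so these endpoints are witnesses. The proof of Thm.~\ref{th:complete} now applies.

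\medskip\noindent
\textbf{Case $d\ge2$.} Fix an orthodox system for $\mathcal B_d$. Let $b$ bound the number of comparison operators displayed in any one of its rules. We construct a model $\M$ outside $\mathcal B_d$ in which all its theorems are true.

\medskip\noindent
\emph{The graph.} Let $n\ge2b+5$ be odd. Let $H$ consist of a cycle on $1,\dots,n$ and $d-2$ further vertices, each adjacent to all other vertices. Then $H$ is not $d$-colourable. For each of the $n-1$ edges $e=\{k,k+1\}$ with $k<n$, fix a $d$-colouring of $H-e$.

\medskip\noindent
\emph{The models.} Only one modality $\ma$ has edges, and all comparisons but one are the identity. Begin with a full $d$-ary tree, the \emph{skeleton}, with root $r$ and depth $\ell$, where $d^{\ell-1}>|H|$. The $j$-th child of each inner node satisfies $p_j$, and propositions hold nowhere else. Choose distinct skeleton leaves $t_*$ and $t_v$, for $v\in H$. For a cycle vertex $k$, choose $t_k$ below the first child of $r$ if $k$ is odd, and below the second if $k$ is even.

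Below each $t_v$, attach a full binary tree of depth $h$, where $2^h\ge|H|$. Call its set of leaves $A_v$, and single out $o_v\in A_v$. For each pair of distinct non-adjacent vertices $v,w$, let a node of $A_v\setminus\{o_v\}$ and a node of $A_w\setminus\{o_w\}$ share a value, using no node twice. Add an isolated node, named by every nominal. Finally, give $t_*$ a set $A_*$ of children, in one of two ways.
\begin{itemize}
\item In $\M$, the set $A_*$ has one node for each $v\in H$, and this node shares its value with $o_v$.
\item In $\M_e$, the set $A_*$ has one node for each colour. This node shares its value with every $o_v$ such that $v$ has that colour in $H-e$.
\end{itemize}
No other values coincide. Thus $\M_e\in\mathcal B_d$.

The \emph{cells} are $A_*$, the levels of each attached binary tree, and the singletons of the remaining nodes. In each of these models, two nodes in one cell generate, together with the isolated node, isomorphic submodels. This uses the fact that all values below a single $t_v$ are distinct. Hence every expression is constant on cells, provided that the valuation is.

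\medskip\noindent
\emph{Every rule preserves truth in $\M$.} Take an instance of a rule. Replace by new propositions the expressions substituted for node metavariables, and the expressions tested by the steps of the paths substituted for path metavariables. Let each new proposition hold, in $\M$ and in every $\M_e$, on the cells where the replaced expression holds in $\M$. We obtain an instance of the same rule, with the same truth values in $\M$, and with at most $b$ comparisons as subexpressions.

Suppose that one of them is an equality $\tup{\alpha=\beta}$, for the non-trivial comparison, that is false at $r$ in $\M$. Then each $v$ with $A_v\subseteq\alpha(r)$ is adjacent to each $w$ with $A_w\subseteq\beta(r)$. Say that the equality \emph{covers} these edges. A complete bipartite subgraph of our cycle has at most two edges, so at most $2b$ cycle edges are covered in all. Choose an uncovered edge $e=\{k,k+1\}$ with $k<n$.

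We claim that every subexpression of the new instance holds on the same cells in $\M$ and $\M_e$. The proof is by induction, and only a comparison of $\alpha$ and $\beta$ at a node $s\notin A_*$ needs attention. By the hypothesis, the endpoint sets agree outside $A_*$. Each contains all of $A_*$ in both models, or none of it in both. Only two kinds of witnessing pairs can be affected by the change of model.
\begin{itemize}
\item A pair with a node in $A_*$. Then $s$ is in the skeleton, so the endpoint sets are unions of cells. In both models, $A_*$ has at least two values, and it shares values with the same cells. So the comparison has the same truth value in both.
\item A pair $o_v,o_w$, where $v\neq w$ have the same colour. Again $s$ is in the skeleton, so the two endpoint sets contain $A_v$ and $A_w$. The inequality then holds in both models. The equality holds in $\M_e$, and it holds in $\M$ if $v$ and $w$ are not adjacent. If they are adjacent, then $\{v,w\}=e$ and $s=r$. The equality then holds in $\M$ because $e$ is uncovered.
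\end{itemize}
This proves the claim. If the premisses of the instance are true in $\M$, they are therefore true in $\M_e\in\mathcal B_d$. So the conclusion is true in $\M_e$, and hence in $\M$. It follows that every theorem of the system is true in $\M$.

\medskip\noindent
\emph{An expression that is missed.} Let $q_j$ be $p_j\land\bigwedge_{j'\neq j}\lnot p_{j'}$, for $1\le j,j'\le d$. Let $\pi_v$ and $\pi_*$ be the paths of the form $\ma\,q_{j_1}?\cdots\ma\,q_{j_\ell}?$ that lead from $r$ to $t_v$ and $t_*$. The following expression holds at $r$ in $\M$:
\[
\theta:=\bigwedge_{k<\ell}[\ma]^k\bigwedge_{j=1}^{d}\tup\ma q_j\ \land\ \bigwedge_{v\in H}\tup{\pi_v\ma^h=\pi_*\ma}\ \land\bigwedge_{v,w\text{ adjacent}}\lnot\tup{\pi_v\ma^h=\pi_w\ma^h}.
\]
So $\lnot\theta$ is not a theorem. Suppose that $\theta$ held at a node of a model in $\mathcal B_d$. By the first conjunct, $\pi_*$ would have exactly one endpoint, so $\pi_*\ma$ would reach at most $d$ values. By the second, each $v$ could be coloured by one of these values that $\pi_v\ma^h$ also reaches. By the third, this would be a proper colouring of $H$, which is impossible. Hence $\lnot\theta$ is true in every model of $\mathcal B_d$.
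\end{proof}

\end{document}
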